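# Almost Linear-time Learning of DAG Structures in Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for learning a directed acyclic graph (DAG) from heavy-tailed data examine every pair of the $p$ variables. We show that heavy tails make this unnecessary. Consider a linear structural causal model with regularly varying noise of a common index, edge weights bounded away from zero, and summable direct and total effects. For every $\epsilon>0$, its DAG can be recovered exactly from $O(\log p)$ observations in time $O(p^{1+\epsilon})$. With at least $\exp(C\sqrt{\log p})$ observations, the time is linear in the size of the data matrix. The graph may have hubs and any number of topological layers. The weights may cancel along paths, and the equations need only hold up to an arbitrary lighter-tailed perturbation. Among bucketing schemes, our trade-off between samples and time has the optimal order in the exponent, and almost linear time is possible for lognormal noise but impossible for stretched exponential noise. An extension to exponential tails by any method would solve the light bulb problem in almost linear time.

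*Key words and phrases:* Causal discovery, causal tail coefficient, heavy-tailed data, locality-sensitive hashing, topological layers.

## 1 Introduction

In a heavy-tailed structural causal model (SCM), an extreme observation is usually caused by one large noise term, which is passed from causes to effects. Gnecco et al. (2021) measured this asymmetry by the causal tail coefficient and used it to estimate a causal order. Zhou et al. (2027) sought an efficient method for the whole DAG. Their TopHeat algorithm reconstructs the topological layers from these coefficients and then selects edges by conditional independence tests. Its stated guarantee requires more than $p^2$ observations and excludes path cancellation. Further estimators and limit theory, for fixed $p$, are given by Krali (2025), Routh (2026) and Bücher and Krali (2026). All of these methods compute at least one statistic for each pair of nodes.

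Quadratic time is a general obstacle in structure learning, even when $O(\log p)$ observations are enough, as in Gao et al. (2022). Bresler (2015) learned Ising models in nearly quadratic time and raised the possibility of linear time. The difficulty is already present for a single edge. Finding one correlated pair among $p$ variables is the light bulb problem of Valiant (1988). Fast matrix multiplication solves it in subquadratic time (Valiant, 2015; Karppa et al., 2018), but we know of no almost linear algorithm for a fixed correlation.

This paper shows that the obstacle disappears for heavy-tailed DAGs. Write $R=n/\log p$, where $n$ is the sample size. For fixed model constants and $R$ above a constant, we recover every edge and every layer in time

$$O\big(n\,p^{\,1+C/\log R}\log^2p\big).$$

The noise may have any positive tail index. For bucketing schemes, we show that the order $1/\log R$ cannot be improved, and we determine how heavy the tails must be. To our knowledge, no earlier method for heavy-tailed DAGs has even a subquadratic guarantee.

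The starting point is that dependent heavy-tailed variables share rare events, and shared rare events can be found by hashing. This observation alone is not enough, for three reasons. In a hub graph all pairs are tail dependent, so merely listing the dependent pairs takes quadratic time. A chain has $p$ layers, so one pass through the nodes per layer is also quadratic. Finally, path cancellation can make a parent independent of its child.

We resolve these problems with a new criterion for the layers. Suppose that node $j$ is extreme while a few nodes of earlier layers are not. If these nodes include all parents of $j$, every other variable responds either almost always or almost never. If $j$ has a parent outside the earlier layers, some variable responds only part of the time. A search can stop at the first such variable. All variables that it passes over are strongly affected by $j$, and there are only $O(p)$ such pairs in the whole graph.

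Several ingredients come from earlier work. Top-down recovery of layers follows Zhou et al. (2027); see also Zhao et al. (2022). Tail coefficients that adjust for other variables appear in Pasche et al. (2023) and Bodik and Pasche (2024). Ratio estimators of effects appear in Gissibl et al. (2021) and Routh (2026). The hash tables are those of Broder (1997) and Indyk and Motwani (1998), which Cohen et al. (2001) used to find rare co-occurrences. Our lower bound is set in the model of Dubiner (2010) and uses hypercontractivity, following Motwani et al. (2007).

Sections 2–4 give the model, the algorithm and its guarantees, which are proved in Sections 5–7. Section 8 states the lower bounds, and Sections 9–10 prove them.

## 2 Definitions

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$, $p\ge2$, with parent sets $\mathrm{pa}_j$. We consider the model

$$X_j=\sum_{k\in \mathrm{pa}_j}\beta_{jk}X_k+\varepsilon_j+\zeta_j,\qquad j\in\mathcal V. \tag{2.1}$$

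The noise terms $\varepsilon_1,\dots,\varepsilon_p$ are independent. The perturbations $\zeta_1,\dots,\zeta_p$ may depend on each other and on the noise in any way. They can represent bounded nonlinear terms, as well as hidden confounders or measurement errors with lighter tails. The usual linear SCM has $\zeta=0$. We observe $n$ independent copies $(X_{i,1},\dots,X_{i,p})$ of $X$.

Put $B=(\beta_{jk})$ and $\Pi=(\pi_{jl})=(I-B)^{-1}$, so that $X=\Pi(\varepsilon+\zeta)$. The entry $\pi_{jl}$ is the total effect of $l$ on $j$, and $\pi_{jj}=1$.

The topological layer $\mathcal A_t$ consists of the nodes $j$ for which the longest directed path ending at $j$ has $t$ edges. Let $T$ be the number of layers. Write $\mathcal S_t=\mathcal A_0\cup\dots\cup\mathcal A_{t-1}$, with $\mathcal S_0=\emptyset$, and $\mathcal C_t=\mathcal V\setminus\mathcal S_t$. Then $\pi_{kl}=0$ for $k\in\mathcal S_t$ and $l\in\mathcal C_t$. Every non-root node $j$ has a parent $m$ in the layer immediately before its own. The edge is the only directed path from $m$ to $j$, and hence

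$$\pi_{jm}=\beta_{jm},\qquad \pi_{mj}=0. \tag{2.2}$$

**Assumption 1.** *There exist $s\in(0,1)$ and $\kappa\ge2$ such that, for every $j$,*

$$|\beta_{jk}|\ge 1/\kappa\ \ (k\in\mathrm{pa}_j),\qquad 1+\sum_k|\beta_{jk}|\le\kappa,\qquad \sum_l|\pi_{jl}|^s\le\kappa^s .$$

The last inequality is the usual summability condition for heavy-tailed linear processes (Davis and Resnick, 1985). It implies $\sum_l|\pi_{jl}|\le\kappa$. Since $\sum_l|\pi_{jl}|^s\le 1+\sum_k|\beta_{jk}|^s\sum_l|\pi_{kl}|^s$, it holds with a constant $\kappa$ at any depth if $\max_j\sum_k|\beta_{jk}|^s\le c<1$. For bounded in-degree and arbitrary weights bounded away from zero and infinity, Assumption 1 holds with $\kappa=e^{O(T)}$. Out-degrees are unrestricted, and faithfulness is not required.

Throughout, we set

$$\tau=\kappa^{-8/(1-s)},\qquad M=384\kappa^4/\tau .$$

Thus $M$ is polynomial in $\kappa$, and $M>10^6$.

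**Assumption 2.** *There exist $z>0$ and $q,\lambda,\mu\in(0,1]$ with $q\le\mu\le\lambda^4/M^2$ such that, for every $j$ and every $x\in[z,Mz]$,*

$$E\big[|\varepsilon_j/z|^s\mathbf 1\{|\varepsilon_j|>z\}\big]\le q,\qquad P(x\le|\varepsilon_j|\le\kappa x)\ge\lambda q,\qquad E\big[|\zeta_j/z|^s\mathbf 1\{|\zeta_j|>z\}\big]\le\mu q .$$

Assumption 2 says that exceedances of the level $z$ are rare, that much larger values are not much rarer, and that large perturbations are rarer still. Section 7 verifies it for regularly varying and lognormal noise.

## 3 Algorithm and Hyperparameters

Let $\delta\in(0,1)$ be the permitted failure probability. The algorithm uses three levels $w<v<u$ and a tolerance $\eta$,

$$w=8\kappa^2z,\qquad v=12\kappa w,\qquad u=2v/\tau,\qquad \eta=55\mu/\lambda .$$

Note that $2\kappa u=Mz$ and $\eta<\lambda/25$. The hashing parameters are

$$r=\Big\lceil\frac{2\log(2p)}{\log(1/\mu)}\Big\rceil,\qquad N=\big\lceil 2(100/\lambda)^r\log(2Mp^2/\delta)\big\rceil .$$

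**Definition 1.** *For nodes $j,k$ and a set $D\subseteq\mathcal V\setminus\{j\}$, let*

$$U_{j,D}=\{i:\ u\le|X_{i,j}|\le3\kappa u,\ \ |X_{i,l}|\le v\text{ for all }l\in D\},\qquad E_k=\{i:|X_{i,k}|>v\}.$$

*Let $\widehat\Gamma_{jk|D}(x)$ be the proportion of $i\in U_{j,D}$ with $|X_{i,k}|>x$. A node $k\ne j$ is a* witness *against $(j,D)$ if*

$$\widehat\Gamma_{jk|D}(v)>\eta\quad\text{and}\quad\widehat\Gamma_{jk|D}(w)<1-\eta .$$

The algorithm consists of an index, a test and a main loop.

**Index.** Build $N$ independent tables as follows. For each table, draw $r$ independent uniform permutations $\sigma_1,\dots,\sigma_r$ of $\{1,\dots,n\}$. The signature of a set $S$ is $(\min\sigma_1(S),\dots,\min\sigma_r(S))$, with $\min\emptyset=0$. Sort the nodes $k$ by the signature of $E_k$. The *bucket* of $S$ is the list of nodes $k$ for which $E_k$ and $S$ have the same signature. The index is built only once.

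**Test$(j,D)$.** Compute $U_{j,D}$, and reject if it is empty. For each table in turn, go through the nodes $k\neq j$ in the bucket of $U_{j,D}$ and apply the following rules.

1. If $\widehat\Gamma_{jk|D}(v)\le\eta$, abandon this table and move to the next.
2. Otherwise, if $\widehat\Gamma_{jk|D}(w)<1-\eta$, then $k$ is a witness. Stop and reject.
3. Otherwise, report $k$ if $\widehat\Gamma_{jk|D}(v)\ge1/2$. In either case, continue with the next node.

If no rejection occurs, accept.

**Main loop.** Start with $\widehat\Pi=I$, stored sparsely, with empty lists $H_1,\dots,H_p$, and with all nodes active. For $t=0,1,\dots$, while some node is active, perform three steps.

*Step 1.* For each active $j$, put $D_j=H_j\cup\bigcup_{l\in H_j}\widehat{\mathrm{pa}}_l$ and run Test$(j,D_j)$. Let $\widehat{\mathcal A}_t$ be the set of accepted nodes.

*Step 2.* For each $j\in\widehat{\mathcal A}_t$, use a deterministic linear programming algorithm to find a row vector $\widehat y$ that minimizes $\|y\widehat\Pi-e_j\|_1$ subject to $y_j=1$ and $\mathrm{supp}(y)\subseteq D_j\cup\{j\}$. Here $e_j$ is the $j$-th unit row vector. Put $\widehat{\mathrm{pa}}_j=\{k\in D_j:|\widehat y_k|>1/(2\kappa)\}$.

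*Step 3.* For each $j\in\widehat{\mathcal A}_t$ and each $k$ reported by its test, add $j$ to $H_k$. Set $\widehat\pi_{kj}$ to a median of $X_{i,k}/X_{i,j}$ over $i\in U_{j,D_j}$, rounded to the nearest multiple of $1/\lceil M\rceil$. The active nodes of the next round are those whose lists have just grown and which have not yet been accepted.

Running time is measured on a random access machine with unit cost for arithmetic, comparisons and random draws.

## 4 Theoretical results

The first result shows that witnesses determine the layers.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $n\ge M\log(p/\delta)/(\mu q)$. With probability at least $1-\delta/2$, the following statements hold simultaneously for all $t$, all $j\in\mathcal C_t$, all $D\subseteq\mathcal S_t$ with $|D|\le M/32$, and all $k\ne j$.*

*(a) We have $\lambda qn/5\le|U_{j,D}|\le5qn$ and $|E_k|\le5qn$.*

*(b) If $|\pi_{kj}|\le\kappa/M$, then $\widehat\Gamma_{jk|D}(w)<1-\eta$.*

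*(c) If $j\notin\mathcal A_t$, there is a witness $m$ against $(j,D)$ with $|U_{j,D}\cap E_m|\ge\lambda qn/5$.*

*(d) If $\mathrm{pa}_j\subseteq D$, there is no witness against $(j,D)$. In this case $|X_{i,k}/X_{i,j}-\pi_{kj}|\le\tau/(32\kappa)$ for all but at most a proportion $\eta$ of $i\in U_{j,D}$. Moreover, $\widehat\Gamma_{jk|D}(v)\le\eta$ if $|\pi_{kj}|\le\tau/(12\kappa)$, and $\widehat\Gamma_{jk|D}(v)\ge1-\eta$ if $|\pi_{kj}|\ge\tau$.*

Parts (c) and (d) make the test correct. Part (b), which does not depend on the outcome of the test, makes it fast.

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-\delta$, the algorithm returns $\widehat{\mathrm{pa}}_j=\mathrm{pa}_j$ for all $j$ and $\widehat{\mathcal A}_t=\mathcal A_t$ for all $t$, within time*

$$M^{O(1)}\lambda^{-1}\,n\,p^{1+\rho}\log^2(p/\delta),\qquad\text{where }\ \rho=\frac{2\log(100/\lambda)}{\log(1/\mu)} .$$

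For heavy-tailed noise, raising $z$ sends $\mu$ to zero while $\lambda$ changes little, so that $\rho\to0$. The next assumption makes this precise.

**Assumption 3.** *There exist $\theta>s$, $g\in(0,1]$, $C_0\ge1$ and a nonincreasing function $\bar F:[1,\infty)\to(0,1]$ with $\bar F(1)=1$ such that, for every $j$ and all $x,y\ge1$,*

$$\frac{\bar F(x)}{C_0}\le P(|\varepsilon_j|>x)\le C_0\bar F(x),\qquad \bar F(xy)\le C_0y^{-\theta}\bar F(x),\qquad P(|\zeta_j|>x)\le C_0\bar F(x)^{1+g}.$$

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, with $s,\theta,g,C_0$ and $\bar F$ fixed. In each case below, the hyperparameters can be chosen so that $\mathcal G$ and its layers are recovered with probability at least $1-1/p$.*

*(a) Suppose that $\kappa$ is fixed and $\log\bar F(2x)/\log\bar F(x)\to1$ as $x\to\infty$. For every $\epsilon>0$, it suffices to use $O(\log p)$ observations and time $O(p^{1+\epsilon})$.*

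*(b) Suppose that $\bar F(2x)\ge\bar F(x)/C_0$ for $x\geq 1$. There is a constant $C$, independent of $\kappa$, such that whenever $R=n/\log p\ge\kappa^C$, the time is at most*

$$\kappa^C\,n\,p^{\,1+C\log\kappa/\log R}\log^2p .$$

*(c) Under the tail condition in (b), there is a constant $C'$ such that the time is $O(np)$ whenever $\kappa\le p$ and $n\ge\exp(C'\sqrt{\log\kappa\,\log p})$.*

By Potter's bounds, a regularly varying $\bar F$ with tail index larger than $s$ satisfies all the conditions on $\bar F$. This covers Student-$t$, Cauchy and Pareto noise. Part (a) also covers lognormal noise. Part (c) gives total time $p^{1+o(1)}$ whenever $\kappa=p^{o(1)}$. In particular, it applies to every DAG of bounded in-degree with $T=o(\log p)$ layers and weights bounded away from zero and infinity.

These results have limitations. The hyperparameters depend on the model constants, and the numerical constants are large and have not been optimized. Unlike the causal tail coefficient, the algorithm uses the values of the data and not only their ranks. Hidden confounders whose tails are as heavy as the noise are not covered.

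## 5 Proof of Theorem 1

We begin with three lemmas about a single observation. Define the events

$$\mathcal B_{kl}=\Big\{\sum_{h\ne l}|\pi_{kh}\varepsilon_h|>2\kappa z\Big\},\qquad \mathcal Z_k=\Big\{\sum_h|\pi_{kh}\zeta_h|>2\kappa z\Big\}.$$

Outside $\mathcal B_{kl}\cup\mathcal Z_k$, we have

$$|X_k-\pi_{kl}\varepsilon_l|\le4\kappa z. \tag{5.1}$$

For fixed $l$, the collection $(\mathcal B_{kl})_{k\in\mathcal V}$ is independent of $\varepsilon_l$.

**Lemma 1.** *For all $k,l$, we have $P(\mathcal B_{kl})\le q$, $P(\mathcal Z_k)\le\mu q$ and $P(|X_k|>4\kappa z)\le2q$.*

**Proof of Lemma 1:** The terms with $|\varepsilon_h|\le z$ contribute at most $\kappa z$ to $\sum_h|\pi_{kh}\varepsilon_h|$. By subadditivity of $x\mapsto x^s$ and Markov's inequality,

$$P\Big(\sum_h|\pi_{kh}\varepsilon_h|>2\kappa z\Big)\le(\kappa z)^{-s}\sum_h|\pi_{kh}|^sE\big[|\varepsilon_h|^s\mathbf 1\{|\varepsilon_h|>z\}\big]\le q .$$

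No independence was used, so the same argument gives $P(\mathcal Z_k)\le\mu q$. All three claims follow. ■

Let $\mathcal U=\{u\le|X_j|\le3\kappa u,\ |X_h|\le v\text{ for all }h\in D\}$ be the event that defines $U_{j,D}$. In the next two lemmas, $j\in\mathcal C_t$, $D\subseteq\mathcal S_t$ and $|D|\le M/32$.

**Lemma 2.** *Let $l\in\mathcal C_t$ satisfy $|\pi_{jl}|\ge1/\kappa$, and let $k\in\mathcal V$. With probability at least $\lambda q/2$, the event $\mathcal U$ occurs, $2u\le|\pi_{jl}\varepsilon_l|\le2\kappa u$, and (5.1) holds.*

**Proof of Lemma 2:** Put $D'=D\cup\{j,k\}$, so that $|D'|\le M/16$. Consider the event

$$\{2u\le|\pi_{jl}\varepsilon_l|\le2\kappa u\}\setminus\bigcup_{h\in D'}(\mathcal B_{hl}\cup\mathcal Z_h).$$

Since $1/\kappa\le|\pi_{jl}|\le\kappa$, the number $x=2u/|\pi_{jl}|$ lies in $[z,Mz]$. By Assumption 2, independence and Lemma 1, the event has probability at least

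$$\lambda q(1-|D'|q)-|D'|\mu q\ge\lambda q-M\mu q/8\ge\lambda q/2 .$$

On this event, (5.1) holds for every node of $D'$. For the node $j$, it gives $u\le|X_j|\le3\kappa u$. For $h\in D$, we have $\pi_{hl}=0$, so $|X_h|\le4\kappa z\le v$. Hence $\mathcal U$ occurs. ■

**Lemma 3.** *If $\mathrm{pa}_j\subseteq D$, then $P(\mathcal U,\ |X_k-\pi_{kj}X_j|>6\kappa^2z)\le5\mu q$ for every $k$.*

**Proof of Lemma 3:** On $\mathcal U$, equation (2.1) gives $|\varepsilon_j+\zeta_j|\ge u-\kappa v>2z$. Thus $|\varepsilon_j|>z$ or $|\zeta_j|>z$. Outside $\mathcal B_{jj}\cup\mathcal B_{kj}\cup\mathcal Z_j\cup\mathcal Z_k$, it follows from (5.1) that

$$|X_k-\pi_{kj}X_j|\le|X_k-\pi_{kj}\varepsilon_j|+|\pi_{kj}||X_j-\varepsilon_j|\le4\kappa(1+\kappa)z\le6\kappa^2z .$$

The event in the lemma is therefore contained in

$$\{|\zeta_j|>z\}\cup\mathcal Z_j\cup\mathcal Z_k\cup\big(\{|\varepsilon_j|>z\}\cap(\mathcal B_{jj}\cup\mathcal B_{kj})\big).$$

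This has probability at most $3\mu q+2q^2\le5\mu q$. ■

**Proof of Theorem 1:** Let $P_n$ be the empirical distribution. For any event $\mathcal E$, we have $Ee^{\pm nP_n(\mathcal E)}\le\exp\{(e^{\pm1}-1)nP(\mathcal E)\}$. Markov's inequality then shows that

$$\tfrac12P(\mathcal E)-\mu q\le P_n(\mathcal E)\le2P(\mathcal E)+\mu q \tag{5.2}$$

fails with probability at most $2e^{-n\mu q}$. We apply (5.2), for all $j,k$ and all $D$ with $|D|\le M/32$, to the five events

$$\mathcal U,\quad\{|X_k|>v\},\quad\mathcal U\cap\{|X_k|>v\},\quad\mathcal U\cap\{|X_k|\le w\},\quad\mathcal U\cap\{|X_k-\pi_{kj}X_j|>6\kappa^2z\}.$$

There are at most $5p^{2+M/16}$ such events. The total failure probability is at most $10p^{2+M/16}(\delta/p)^M\le\delta/2$. Assume from now on that (5.2) holds for all of them. A probability of at least $\lambda q/2$ then gives a frequency of at least $\lambda q/5$. Probabilities of at most $2q$ and $5\mu q$ give frequencies of at most $5q$ and $11\mu q$, respectively.

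Part (a) follows from Lemma 1 and from Lemma 2 with $l=j$.

For (b), apply Lemma 2 with $l=j$. On the event described there, $|\varepsilon_j|\le2\kappa u=Mz$, so $|X_k|\le\kappa z+4\kappa z\le w$. Consequently, $1-\widehat\Gamma_{jk|D}(w)\ge(\lambda q/5)/(5q)=\lambda/25>\eta$.

For (c), take the parent $m$ in (2.2). It belongs to $\mathcal C_t$ because $j\in\mathcal C_t\setminus\mathcal A_t$, and $|\pi_{jm}|\ge1/\kappa$. Apply Lemma 2 with $l=k=m$. On the event described there, $|X_m|\ge2u/\kappa-4\kappa z>v$. Hence $|U_{j,D}\cap E_m|\ge\lambda qn/5$ and $\widehat\Gamma_{jm|D}(v)\ge\lambda/25>\eta$. Since $\pi_{mj}=0$, part (b) shows that $m$ is a witness.

For (d), Lemma 3 and part (a) imply that

$$|X_{i,k}-\pi_{kj}X_{i,j}|\le6\kappa^2z<w$$

for all $i\in U_{j,D}$ except a proportion of at most $11\mu q/(\lambda q/5)=\eta$. Dividing by $|X_{i,j}|\ge u$ proves the ratio bound, as $6\kappa^2z/u=\tau/(32\kappa)$. For the same indices $i$, the bounds $u\le|X_{i,j}|\le3\kappa u$ give

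$$\begin{aligned}
|\pi_{kj}|\le\tau/(12\kappa)&\ \Longrightarrow\ |X_{i,k}|\le v/2+w\le v,\\
|\pi_{kj}|>\tau/(12\kappa)&\ \Longrightarrow\ |X_{i,k}|>2w-w=w,\\
|\pi_{kj}|\ge\tau&\ \Longrightarrow\ |X_{i,k}|>2v-w>v .
\end{aligned}$$

The first two implications show that $k$ is not a witness. The first and third give the bounds on $\widehat\Gamma_{jk|D}(v)$. ■

## 6 Proof of Theorem 2

Fix data for which the conclusions of Theorem 1 hold. We first study an *ideal run*, in which each test is answered by exhaustive search. That is, Test$(j,D)$ rejects if a witness exists. Otherwise it accepts and reports all $k\ne j$ with $\widehat\Gamma_{jk|D}(v)\ge1/2$. The ideal run is a function of the data alone.

**Lemma 4.** *The ideal run recovers all layers and all parent sets. It tests each node at most $M$ times. Every test in round $t$ has $j\in\mathcal C_t$, $D_j\subseteq\mathcal S_t$ and $|D_j|\le M/32$, and it has $\mathrm{pa}_j\subseteq D_j$ if $j\in\mathcal A_t$.*

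**Proof of Lemma 4:** We show by induction that the following statements hold at the start of round $t$. The first $t$ layers are correct, $\widehat{\mathrm{pa}}_l=\mathrm{pa}_l$ for $l\in\mathcal S_t$, and $H_k\subseteq\mathcal S_t\setminus\{k\}$ for every $k$. In addition, for every $k$ and every $l\in\mathcal S_t\setminus\{k\}$,

$$|\pi_{kl}|\ge\tau\ \Longrightarrow\ l\in H_k\ \Longrightarrow\ |\pi_{kl}|>\frac{\tau}{12\kappa},\qquad\quad|\widehat\pi_{kl}-\pi_{kl}|\le\min\{\tau,|\pi_{kl}|\}. \tag{6.1}$$

These statements are trivial for $t=0$. Suppose that they hold for $t$.

By (6.1) and Assumption 1, $|H_k|\le12\kappa^2/\tau$ and $1+|\mathrm{pa}_l|\le\kappa^2$. Thus $D_j\subseteq\mathcal S_t$ and $|D_j|\le12\kappa^4/\tau=M/32$. For $k\in\mathcal S_{t+1}$, the $k$-th rows of $\Pi$ and $\widehat\Pi$ are supported on $\mathcal S_t\cup\{k\}$ and agree on the diagonal. Therefore,

$$\sum_l|\widehat\pi_{kl}-\pi_{kl}|\le\tau^{1-s}\sum_l|\pi_{kl}|^s\le\kappa^{-7},\qquad k\in\mathcal S_{t+1}. \tag{6.2}$$

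We first consider Step 1. Let $j\in\mathcal A_t$. If $t=0$, it is active by construction. If $t\ge1$, it is active because its parent in (2.2) entered $H_j$ in round $t-1$. The identity $\Pi(I-B)=I$ gives

$$\beta_{jk}=\pi_{jk}-\sum_{l\ne j,k}\pi_{jl}\beta_{lk},\qquad k\neq j .$$

If $k\notin D_j\cup\{j\}$, then $k\notin H_j$ and $\beta_{lk}=0$ for all $l\in H_j$. Since $\widehat\pi_{jl}=0$ for $l\notin H_j\cup\{j\}$, it follows from (6.2) that

$$|\beta_{jk}|\le\kappa\sum_{l\notin H_j\cup\{j\}}|\pi_{jl}|\le\kappa^{-6}<1/\kappa .$$

Hence $\mathrm{pa}_j\subseteq D_j$, even if some parents have total effect zero. By Theorem 1(d), $j$ is accepted. Every other active node lies in $\mathcal C_t\setminus\mathcal A_t$ and is rejected by Theorem 1(c). Thus $\widehat{\mathcal A}_t=\mathcal A_t$.

Next, we consider Step 2. Let $y^*$ be the $j$-th row of $I-B$. It is feasible, $y^*\Pi=e_j$, and $\|y^*\|_1\le\kappa$. By (6.2), its objective value is at most $\kappa^{-6}$. The vector $x=\widehat y-y^*$ therefore satisfies $\|x\widehat\Pi\|_1\le2\kappa^{-6}$, and

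$$\|x\|_1=\|x\Pi(I-B)\|_1\le\kappa\|x\Pi\|_1\le\kappa\big(2\kappa^{-6}+\kappa^{-7}\|x\|_1\big).$$

This gives $\|x\|_1\le4\kappa^{-5}\le1/(4\kappa)$, and so $\widehat{\mathrm{pa}}_j=\mathrm{pa}_j$.

Lastly, we consider Step 3. Theorem 1(d) gives the two implications in (6.1) for $l=j$. If $k$ is reported, then $\eta<1/2$ implies

$$|\widehat\pi_{kj}-\pi_{kj}|\le\frac{\tau}{32\kappa}+\frac1{M}\le\frac{\tau}{24\kappa}\le\min\{\tau,|\pi_{kj}|\}.$$

If $k$ is not reported, then $\widehat\pi_{kj}=0$ and $|\pi_{kj}|<\tau$, so the error bound holds again. This completes the induction.

A node is tested again only after its list grows. It is therefore tested at most $1+12\kappa^2/\tau\le M$ times. ■

Each column of $\widehat\Pi$ is estimated directly from the data, which is why errors do not accumulate over the layers. To pass to the actual run, we use the following property of the signatures.

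**Lemma 5.** *(Broder (1997)) For nonempty $S,S'\subseteq\{1,\dots,n\}$ and a uniform permutation $\sigma$, we have $P(\min\sigma(S)=\min\sigma(S'))=|S\cap S'|/|S\cup S'|$.*

**Proof of Theorem 2:** Consider a test of the ideal run, and write $U=U_{j,D}$. If it rejects, its *target* is the witness in Theorem 1(c). If it accepts, its targets are the reported nodes. Call a node $k$ *remote* if $\widehat\Gamma_{jk|D}(v)\le\eta$.

By Theorem 1, a target $k$ has $|U\cap E_k|\ge\lambda qn/10$ and $|U\cup E_k|\le10qn$. A remote node has $|U\cap E_k|/|U\cup E_k|\le\eta$. Moreover, Assumption 2 gives

$$\frac{\lambda/100}{\eta}=\frac{\lambda^2}{5500\mu}\ge\mu^{-1/2},$$

and $\mu^{-r/2}\ge2p$ by the choice of $r$. By Lemma 5, the bucket of $U$ in a given table contains a given target and no remote node with probability at least

$$(\lambda/100)^r-p\eta^r\ge\tfrac12(\lambda/100)^r .$$

There are at most $Mp^2$ pairs of a test and a target, and these pairs do not depend on the tables. By the choice of $N$, with probability at least $1-\delta/2$ every pair has such a table.

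Such a table is never abandoned. Hence a test that should reject finds a witness, and a test that should accept reports exactly its targets. By induction on the tests, the actual run coincides with the ideal run. Together with Theorem 1 and Lemma 4, this proves exact recovery with probability at least $1-\delta$.

It remains to bound the time on this event. Since $n\ge\log p$, building the index costs $O(Nrnp)$. Let $d_j$ be the number of nodes $k$ with $|\pi_{kj}|>\kappa/M$. Every row of $\Pi$ has at most $M$ such entries, so

$$\sum_jd_j\le Mp. \tag{6.3}$$

During a test of $j$, the scan of a bucket continues past a node $k\neq j$ only if $\widehat\Gamma_{jk|D}(w)\ge1-\eta$. By Theorem 1(b), such a node is counted in $d_j$. Thus at most $d_j+1$ nodes are examined in each table, however large the bucket is. Examining a node or computing a median costs $O(n)$, and locating a bucket costs $O(rn)$. One test, together with its updates in Step 3, therefore costs

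$$M^{O(1)}n+O\big(Nn(r+d_j)\big).$$

Each linear program has size polynomial in $M$ and rational entries with $O(\log M)$ bits, so it costs $M^{O(1)}$. No round requires a pass through the inactive nodes. By Lemma 4 and (6.3), the total time is $M^{O(1)}Nrnp$. Finally, $r=O(\log p)$, $\rho\le1$ and $(100/\lambda)^r\le(100/\lambda)(2p)^\rho$, which gives the stated bound. ■

## 7 Proof of Theorem 3

Assumption 1 is preserved when $\kappa$ increases, so we may assume that $\kappa^\theta\ge2C_0^3$. Put $C_1=C_0^2\theta/(\theta-s)$. For $z\ge1$, define

$$q=C_1\bar F(z),\qquad\mu=q^g,\qquad\lambda=\frac{\bar F(Mz)}{2C_0C_1\bar F(z)} .$$

By Assumption 3,

$$E\big[|\varepsilon_j/z|^s\mathbf 1\{|\varepsilon_j|>z\}\big]=P(|\varepsilon_j|>z)+\int_1^\infty sy^{s-1}P(|\varepsilon_j|>zy)\,dy\le q .$$

Since $P(|\zeta_j|>zy)\le C_0\bar F(z)^g\bar F(zy)$, the corresponding moment of $\zeta_j$ is at most $\mu q$. For $x\in[z,Mz]$,

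$$P(x\le|\varepsilon_j|\le\kappa x)\ge\big(C_0^{-1}-C_0^2\kappa^{-\theta}\big)\bar F(x)\ge\frac{\bar F(Mz)}{2C_0}=\lambda q .$$

Assumption 2 therefore holds as soon as

$$q^g\le\lambda^4/M^2. \tag{7.1}$$

We now apply Theorem 2 with $\delta=1/p$.

For (a), $M$ is fixed. Iterating the tail condition gives $\log\bar F(Mz)/\log\bar F(z)\to1$, so $\log(1/\lambda)=o(\log(1/q))$ as $z\to\infty$. We can thus fix $z$, independently of $p$, so that (7.1) holds and $\rho\le\epsilon/2$. Theorem 2 then requires $O(\log p)$ observations and time $O(p^{1+\epsilon/2}\log^3p)$.

For (b), iterating the tail condition gives $\lambda\ge\kappa^{-C_2}$ for a constant $C_2$, uniformly in $z$. Let $z$ be the smallest of $1,2,4,\dots$ for which $q\le R^{-1/4}$. Then $z>1$, and hence $q\ge R^{-1/4}/C_0$. If $R\ge\kappa^C$ with $C$ large, then (7.1) holds and

$$\frac{M\log(p/\delta)}{\mu q}\le2MC_0^2R^{1/2}\log p\le n .$$

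Since $\log(1/\mu)\ge(g/4)\log R$, we have $\rho\le C\log\kappa/\log R$, and the time bound follows.

For (c), apply (b) to the first $\lceil\sqrt n\,\rceil$ observations. If $C'$ is large, the corresponding ratio $R$ is at least $n^{1/4}$. Each of the factors $\kappa^C$, $\log^2p$ and $p^{4C\log\kappa/\log n}$ is then at most $n^{1/8}$. The time is therefore $O(np)$. ■

## 8 Lower bounds and lighter tails

In this section, we show that both the trade-off and the tail condition in Theorem 3 are intrinsic to hashing. A very simple graph is enough. Let $p=2p_0\ge4$, fix $\beta\in(0,1)$, and let $\sigma$ be an unknown uniform permutation of $\{1,\dots,p_0\}$. Consider the model

$$X_j=\varepsilon_j,\qquad X_{p_0+j}=\beta X_{\sigma(j)}+\varepsilon_{p_0+j},\qquad j=1,\dots,p_0, \tag{8.1}$$

where the noise terms have a common density $f$. For any fixed $s$, Assumption 1 holds with a constant $\kappa$.

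**Definition 2.** *A* bucketing scheme *is a finite collection of pairs $(A_h,A'_h)$ of Borel subsets of $\mathbb R^n$, possibly random but independent of the data and of $\sigma$. Bucket $h$ contains the $N_h$ roots whose data columns lie in $A_h$ and the $N'_h$ children whose data columns lie in $A'_h$. The* work *of the scheme is $E\sum_h(N_h+N_h'+N_hN_h')$. The scheme is* successful *if, in expectation, at least half of the edges have both endpoints in a common bucket.*

Our tables, queried with $D=\emptyset$ and $\delta=1/p$, form a successful scheme with work $O(Np)$. Indeed, each node enters one bucket per table. On the event of Theorem 1, each root meets at most $1+p\eta^r\le2$ children per table in expectation. The complementary event has probability at most $1/p$. For regularly varying noise and $R$ above a constant, the work is therefore $O(p^{1+C/\log R}\log p)$.

**Theorem 4.** *Consider model (8.1), and let $c>0$ denote a constant that depends only on $f$ and $\beta$.*

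*(a) Let $f$ be a Student-$t$ density with $\theta>0$ degrees of freedom. Any estimator that recovers $\mathcal G$ with probability at least $1/2$ requires $n\ge c\log p$. If $R=n/\log p\ge2$, every successful bucketing scheme has work at least $p^{1+c/\log R}/32$.*

*(b) Let $f(x)\propto e^{-\psi(|x|)}$. Assume that $\psi$ is concave and increasing, with $\psi(0)=0$ and $\liminf_{x\to\infty}x\psi'(x)>1$, and that $\psi$ is regularly varying with index $\nu\in[0,1]$. If $\nu>0$, every successful bucketing scheme has work at least $p^{1+c}/32$, whatever the sample size. If $\nu=0$, the noise satisfies the conditions of Theorem 3(a) for all sufficiently small $s$.*

By part (a), the optimal work for Student-$t$ noise and large $R$ is $p^{1+\Theta(1/\log R)}$, up to a logarithmic factor. By part (b), within the given family, work $O(p^{1+\epsilon})$ is attainable for every $\epsilon>0$ if and only if $\nu=0$. In particular, stretched exponential tails are not heavy enough.

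The work bounds apply only to bucketing schemes. For unrestricted algorithms we have a reduction instead. In the light bulb problem, one is given $p$ uniform vectors in $\{-1,1\}^n$. They are independent, except for one unknown pair whose $n$ coordinate pairs are i.i.d. with correlation $\varrho\in(0,1)$. The task is to find this pair.

**Proposition 1.** *Let $\beta=\operatorname{artanh}\varrho$. Consider the linear SCMs with a single edge, of weight $\beta$, in which each noise term is Rademacher, Laplace, or the sum of a Laplace variable and an independent $\beta$-scaled Rademacher variable. Suppose that an algorithm recovers the edge from $n$ observations with probability $2/3$ in time $W$. Then the light bulb problem with correlation $\varrho$ can be solved with probability $1/3$ in expected time $O(W+np)$.*

Thus an analogue of Theorem 3(a) for non-Gaussian noise with at most exponential tails would solve the light bulb problem in time $O(p^{1+\epsilon})$, for every fixed correlation and every $\epsilon>0$.

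## 9 Proof of Theorem 4

We use the following known inequality, stated here for ordinary expectations.

**Lemma 6.** *(Ricard and Xu (2016)) On a probability space, for $1<a\le2$ and real $\phi\in L^a$,*

$$\|\phi\|_a^2\ge(E\phi)^2+(a-1)\|\phi-E\phi\|_a^2 .$$

*For $2\le a<\infty$, the inequality is reversed.*

The next lemma is a version of the known principle that a spectral gap and an integrability bound together imply hypercontractivity; compare Diaconis and Saloff-Coste (1996).

**Lemma 7.** *Let $K(x,y)$ be a probability density with respect to $P_1\times P_2$, with marginals $P_1$ and $P_2$. Suppose that $K(x,y)\ge h(x)\ge0$ with $\int h\,dP_1=\alpha\in(0,1)$, and that $\|K\|_\ell\le L$ for some $\ell>2$ and $L\ge2$. Then there is $c_0=c_0(\alpha,\ell)>0$ such that $\gamma=c_0/\log L<1$ and, for all $n$ and all measurable $A,A'$,*

$$\int_{A\times A'}\prod_{i=1}^nK(x_i,y_i)\,dP_1^n\,dP_2^n\le\{P_1^n(A)P_2^n(A')\}^{(1+\gamma)/2}.$$

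**Proof of Lemma 7:** Define $\mathcal K\phi(y)=\int K(x,y)\phi(x)\,dP_1(x)$ and $\mathcal K_0\phi=\mathcal K\phi-E\phi$. By the Cauchy–Schwarz inequality with respect to the measure $(K-h)\,dP_1$,

$$\Big|\mathcal K\phi(y)-\int h\phi\,dP_1\Big|^2\le(1-\alpha)\int K(x,y)|\phi(x)|^2dP_1(x).$$

Integrating over $y$ bounds the variance of $\mathcal K\phi$, and gives $\|\mathcal K_0\|_{2\to2}\le\sqrt{1-\alpha}$. Hölder's inequality gives $\|\mathcal K_0\|_{\ell'\to\ell}\le\|K-1\|_\ell\le2L$, where $\ell'=\ell/(\ell-1)$. Both bounds hold for complex functions.

Put $\vartheta=c'/\log L$, $\gamma=\vartheta(1-2/\ell)$, $a=2/(1+\gamma)$ and $a'=2/(1-\gamma)$. If $c'=c'(\alpha)$ is small enough, the Riesz–Thorin theorem yields

$$\|\mathcal K_0\|_{a\to a'}\le(1-\alpha)^{(1-\vartheta)/2}(2L)^\vartheta\le(1-\alpha)^{1/4}e^{2c'}\le\frac{1-\gamma}{1+\gamma}=a-1 .$$

Since $(a-1)(a'-1)=1$, two applications of Lemma 6 give

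$$\|\mathcal K\phi\|_{a'}^2\le(E\phi)^2+(a'-1)\|\mathcal K_0(\phi-E\phi)\|_{a'}^2\le(E\phi)^2+(a-1)\|\phi-E\phi\|_a^2\le\|\phi\|_a^2 .$$

As $a\le a'$, Minkowski's integral inequality extends this bound to $\mathcal K^{\otimes n}$, one coordinate at a time. Hölder's inequality then gives $\langle\mathcal K^{\otimes n}\mathbf 1_A,\mathbf 1_{A'}\rangle\le\|\mathbf 1_A\|_a\|\mathbf 1_{A'}\|_a$, which is the claim. ■

**Proof of Theorem 4:** Let $P_1$ and $P_2$ be the laws of a root and a child, and let $f_*$ be the density of $P_2$. The joint law $Q$ of a root and its own child has density

$$K(x,y)=f(y-\beta x)/f_*(y)$$

with respect to $P_1\times P_2$. Put $a_h=P_1^n(A_h)$ and $b_h=P_2^n(A_h')$. A root is independent of the $p_0-1$ other children. Also, $2x+x^2/2\ge x^{1+\gamma}/2$ for $x\ge0$ and $\gamma\in[0,1]$. Taking $x=p_0\sqrt{a_hb_h}$, we obtain

$$\text{work}\ \ge\ E\sum_h\{p_0a_h+p_0b_h+p_0(p_0-1)a_hb_h\}\ \ge\ \tfrac12p_0^{1+\gamma}\,E\sum_h(a_hb_h)^{(1+\gamma)/2}. \tag{9.1}$$

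Success means that $E\,Q^n(\bigcup_hA_h\times A_h')\ge1/2$.

We first prove (b) for $\nu>0$. Since $\psi$ is increasing and subadditive,

$$e^{-\psi(\beta|x|)}\le f(y-\beta x)/f(y)\le e^{\psi(\beta|x|)} .$$

Moreover, $\psi(\beta x)/\psi(x)\to\beta^\nu<1$, and $\psi$ grows at least polynomially. Integrating against $f(x)$ shows that $f_*/f$ is bounded away from zero and infinity. Hence $K$ is bounded below on $\{|x|\le1\}$, and $K(x,y)\le Ce^{\psi(\beta|x|)}$. Choose $\ell>2$ with $(\ell-1)\beta^\nu<1$. Then

$$\|K\|_\ell^\ell=E_QK^{\ell-1}\le C\int e^{(\ell-1)\psi(\beta|x|)-\psi(|x|)}dx<\infty .$$

Lemma 7 applies with a constant $\gamma>0$. Success implies that the last expectation in (9.1) is at least $1/2$, which proves the work bound.

Now let $\nu=0$. Choose $\theta>0$ with $x\psi'(x)\ge1+\theta$ for large $x$. Then $f(xy)\le Cy^{-1-\theta}f(x)$ for $x,y\ge1$. By integration, $\bar F(x)=P(|\varepsilon_1|>x)/P(|\varepsilon_1|>1)$ satisfies Assumption 3, and $cxf(2x)\le\bar F(x)\le Cxf(x)$. Therefore,

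$$-\log\bar F(x)=\psi(x)-\log x+o(\psi(x)).$$

Since $\psi(x)\ge(1+\theta)\log x-C$ and $\psi(2x)\sim\psi(x)$, it follows that $\log\bar F(2x)/\log\bar F(x)\to1$. This proves (b).

Next, we prove (a). Here $f(x)\asymp(1+|x|)^{-\theta-1}$. Restricting the convolution to $|x|\le1$ gives $f_*\ge cf$, and splitting it at $|\beta x|=|y|/2$ gives $f_*\le Cf$. Hence $K$ is bounded below on $\{|x|\le1\}$, and $K(x,y)\le C(1+|y|)^{\theta+1}$. In particular,

$$E_QK^{c_1}<\infty\qquad\text{for }c_1=\theta/(2\theta+2).$$

The mutual information between $\sigma$ and the data is at most $np_0E_Q\log K\le Cnp_0$. Fano's inequality requires it to be at least $\frac12\log(p_0!)-\log2$. This proves $n\ge c\log p$.

To bound the work, we truncate $K$ and then restore its marginals. For $L\ge2$, put

$$K_L=(1-1/L)\min\{K,L\},\qquad m_1(x)=1-\int K_L\,dP_2,\qquad m_2(y)=1-\int K_L\,dP_1 .$$

The functions $m_1,m_2$ take values in $[1/L,1]$ and have a common mean $\bar m$. Thus

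$$\widetilde K(x,y)=K_L(x,y)+m_1(x)m_2(y)/\bar m$$

is a density with marginals $P_1,P_2$. It is at most $2L$, and it is bounded below on $\{|x|\le1\}$ uniformly in $L$. Lemma 7, with $\ell=4$, applies to $\widetilde K$ with $\gamma=c_0/\log(2L)$, where $c_0$ does not depend on $L$.

We have $K\le\widetilde Ke^{\omega}$ for $\omega=\log^+(K/L)+2/L$. Since $\log^+x\le x^{c_1}/c_1$, it follows that $E_Q\omega\le C_3L^{-c_1}$ for a constant $C_3$. By Markov's inequality, with $Q^n$-probability at least $3/4$,

$$\sum_{i=1}^n\omega(x_i,y_i)\le\Lambda:=4C_3nL^{-c_1}.$$

On this event, $\prod_iK(x_i,y_i)\le e^\Lambda\prod_i\widetilde K(x_i,y_i)$. For a successful scheme, Lemma 7 therefore gives

$$\tfrac14\le e^\Lambda\,E\sum_h(a_hb_h)^{(1+\gamma)/2}.$$

By (9.1), the work is at least $e^{-\Lambda}p_0^{1+\gamma}/8$.

Finally, take $L=R^{C_4}$. We have $n=R\log p\le2R\log p_0$. If the constant $C_4$ is large enough, then $\Lambda\le(\gamma/2)\log p_0$ uniformly in $R\ge2$. The work is thus at least $p_0^{1+\gamma/2}/8\ge p^{1+c/\log R}/32$. ■

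## 10 Proof of Proposition 1

Let $f(x)=e^{-|x|}/2$. For $y\in\{-1,1\}$, define

$$f_y(x)=\tfrac12(1+y/\varrho)f(x-\beta)+\tfrac12(1-y/\varrho)f(x+\beta).$$

The ratio of the two shifted densities lies in $[e^{-2\beta},e^{2\beta}]$, and $e^{2\beta}=(1+\varrho)/(1-\varrho)$. Hence $f_y$ is nonnegative and is a probability density. It can be sampled by rejection in constant expected time.

Given a light bulb instance, mark each vector independently with probability $1/2$. In every marked vector, replace each entry $y$ by an independent draw from $f_y$. With probability $1/2$, exactly one vector of the correlated pair is marked. Condition on any such marking.

If an entry of the unmarked vector of the pair equals $\xi$, the corresponding entry $y$ of the marked vector has conditional mean $\varrho\xi$. Its replacement therefore has conditional density

$$\tfrac12(1+\xi)f(x-\beta)+\tfrac12(1-\xi)f(x+\beta)=f(x-\beta\xi).$$

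That is, it equals $\beta\xi$ plus independent Laplace noise. All other columns are independent, with entries that are Rademacher or have density $\frac12f(x-\beta)+\frac12f(x+\beta)$. The transformed data are thus an i.i.d. sample from one of the stated SCMs, and its only edge joins the correlated pair. Running the algorithm for $W$ steps finds this pair with overall probability at least $1/3$. ■
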